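# Lower Bounds on the Variance of the AoI in a Multi-Source System With Packet Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the variance of the age of information (AoI) can be made when $N\ge2$ Poisson sources share one exponential server of rate $\mu$. A policy may store, delay, discard and preempt packets in any causal way. We prove that the AoI variance, averaged over the sources, is at least $[(N+1)(N+5)/12-4/25]/\mu^2$. As all generation rates tend to infinity, the variance under round robin tends to $(N+1)(N+5)/(12\mu^2)$. In this limit round robin is therefore optimal up to an additive constant independent of $N$, and an explicit policy shows that the constant cannot be zero. For two sources, we prove that the sum of the variances under the self-preemptive policy of Moltafet, Leinonen and Codreanu is less than twice the optimum at all rates. The factor two is approached in light traffic, while in heavy traffic the factor is below $1.013$. We also bound the higher central moments and treat light-tailed renewal service opportunities.

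## I. Introduction

A sink that monitors several processes through a shared server always works with outdated information. The age of information (AoI) of a source measures this by the time since the freshest delivered update of that source was generated [1], [2]. Its average does not show how much the AoI fluctuates, which has motivated the study of higher moments [3].

Moltafet, Leinonen and Codreanu [4] computed the moment generating function (MGF) of the AoI in a two-source system under two source-aware policies from [5]. They observed that the standard deviation can be large, and they proposed minimizing the average AoI under a maximum variance constraint. Later work found the AoI distribution under further multi-source policies [6], [7]. These results describe particular policies and do not show how much of the variance is unavoidable.

The known optimality results do not settle this either. The lower bound of [8] concerns the average AoI. The coupling arguments of [9], [10] need a penalty that is nondecreasing in the ages. The variance is not such a penalty, since a stale packet can reduce it. Shisher and Sun [11] introduced the selection of stale packets from a buffer for non-monotonic penalties, and gave an optimal policy for one source and a Whittle index policy for several. The variance studied in [12] is that of the packet delay. We know of no earlier lower bound on the AoI variance of sources sharing a server that is tight up to an additive constant.

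In this paper, we prove such a bound for heavy traffic, and we find the exact worst-case factor by which the sum of the variances under the self-preemptive policy of [4] can be reduced. The proof sorts the ages, as in [10], but after centering them. It then cuts the sorted process into paths that can only jump upward. Each path leads to a one-dimensional control problem of the order-up-to type familiar from inventory theory [13], which we bound with an explicit potential.

## II. System Model

Source $c\in\{1,\dots,N\}$, $N\ge2$, generates packets according to a Poisson process of rate $\lambda_c$ on the real line. The sources are independent. Service starts at time $0$, when the sink holds the latest packet of each source. The AoI $\Delta_c(t)$ is the age of the freshest source $c$ packet at the sink, taken right-continuous.

Service times are exponential with rate $\mu$. Equivalently, there is an independent Poisson process of *ticks* $T_1<T_2<\cdots$ of rate $\mu$, and at each tick the packet in service, if any, is delivered. Ticks during idle periods can be simulated with a timer, so we let the policy observe all ticks. We put $T_0=0$ and call $S_k=T_{k+1}-T_k$ a *gap*.

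### A. Packet Management Policies

A policy chooses the packet in service, or idles, using the past and private randomness. Buffers are unlimited and preemption is allowed. We consider all policies for which the moments

$$\Delta_c^{(i)}=\lim_{T\to\infty}\frac1T\int_0^T\mathbb E[\Delta_c(t)^i]\,dt,\qquad i=1,2,$$

exist and are finite. Write $\Delta_c=\Delta_c^{(1)}$ and

$$\sigma_c^2=\Delta_c^{(2)}-\Delta_c^2,\qquad V=\frac1N\sum_c\sigma_c^2,\qquad H=\frac1N\sum_c\frac1{\lambda_c^2},\qquad R_N=\frac{(N+1)(N+5)}{12}.$$

Let $V^*$ be the infimum of $V$ over these policies. Two policies serve as references.

*Self-preemptive policy* ($N=2$) [4]. The system keeps at most one packet per source. A new packet takes the place of an older packet of its source, whether that packet is waiting or in service. If there is none, it enters the server or waits for the other source to finish. We write $V_{\rm SP}$ for the resulting value of $V$.

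*Round robin.* The ticks are given to the sources cyclically, and a source uses its tick for its freshest packet. In the long run, the time $A$ since the last tick of a source is a sum of $J$ gaps, with $J$ uniform on $\{1,\dots,N\}$. Its density is $\mu\Pr(T_N>t)/N$. The AoI is $A$ plus an independent exponential variable of rate $\lambda_c$, so

$$\Delta_c=\frac{N+1}{2\mu}+\frac1{\lambda_c},\qquad \sigma_c^2=\frac{R_N}{\mu^2}+\frac1{\lambda_c^2}.\tag{1}$$

### B. Summary of the Main Results

**Theorem 1.** For all rates, every policy satisfies

$$V\ge\frac1{\mu^2}\Big(R_N-\frac4{25}\Big).\tag{2}$$

For $N=2$, where $R_2=1.75$, we have the stronger bound $\mu^2V\ge1+\Omega+\Omega^2/2>1.7279$, with $\Omega=0.5671\ldots$ the solution of $\Omega e^\Omega=1$.

*Proof.* See Section IV-A.

**Theorem 2.** For all rates,

$$\frac1{\mu^2}+\frac H2\ \le\ V^*\ \le\ \frac{R_N}{\mu^2}+\min\Big\{\frac H2,\ H-\frac1{300\mu^2}\Big\}.\tag{3}$$

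*Proof.* See Section IV-B.

The two theorems determine $V^*$ within a factor of two at all rates. In heavy traffic, meaning that all $\lambda_c\to\infty$, every limit point of $R_N-\mu^2V^*$ lies in $[1/300,\,4/25]$, whatever the number of sources.

**Theorem 3.** For $N=2$ and all rates, $V_{\rm SP}<2V^*$. For fixed $\mu$, the ratio $V_{\rm SP}/V^*$ tends to $2$ as $\lambda_1=\lambda_2\to0$, and its upper limit as $\lambda_1,\lambda_2\to\infty$ is less than $1.013$.

*Proof.* See Section IV-C.

**Theorem 4.** For every policy, all real $D_1,\dots,D_N$ and all $r>0$,

$$\limsup_{T\to\infty}\frac1{NT}\sum_c\int_0^T\Pr\big(|\Delta_c(t)-D_c|\le r\big)\,dt\le\Pr(A\le2r).\tag{4}$$

Round robin with $D_c=r$ attains this bound in the heavy-traffic limit. Moreover, for every integer $i\ge1$, the lower limit of the average of $\mathbb E|\Delta_c(t)-D_c|^i$ over time and sources is at least

$$\frac{(N+1)\cdots(N+i)}{(i+1)(2\mu)^i}.$$

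*Proof.* See Section III.

**Theorem 5.** Suppose instead that the gaps are independent copies of a positive variable $S$ with mean $1$, variance $\nu$ and a finite exponential moment. At each tick, the policy may deliver one packet of its choice. Put

$$R=\frac{N^2-1}{12}+\frac{(N-1)\nu}2+\frac{\mathbb E[S^3]}3-\frac{\mathbb E[S^2]^2}4.\tag{5}$$

Round robin has $V=R+H$, and every policy has $V\ge R-(1+\nu)^2$. If $S\ge1/2$ almost surely, then every policy has $V\ge R$.

*Proof.* See Section IV-A.

The proofs of the converse bounds in Theorems 1, 4 and 5 do not use the Poisson generation times. These bounds also hold when packets of every age are available.

## III. The Diagonal Technique to Bound the Variance

From now on the mean gap is the unit of time. We work with the general gaps of Theorem 5. Exponential service corresponds to $\nu=1$ and $R=R_N$.

Let $\mathcal F_k$ be generated by all generation times, the private randomness and $T_1,\dots,T_k$. The ages at $T_k$ are $\mathcal F_k$-measurable, and $S_k$ is independent of $\mathcal F_k$.

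Fix centers $D_c$, and sort the $N$ numbers $\Delta_c(t)-D_c$ as $\delta_1(t)\ge\dots\ge\delta_N(t)$. Between ticks they all grow at unit rate. A tick changes at most one age, so at least $n-1$ of the $n$ largest numbers are unaffected. Hence

$$\delta_{n-1}(T_k)\ge\delta_n(T_k-),\qquad n=2,\dots,N.\tag{6}$$

For $k\ge0$, define the $k$th *diagonal* on $[T_k,T_{k+N})$ by

$$\eta_k(t)=\delta_{N-j}(t)\quad\text{for }t\in[T_{k+j},T_{k+j+1}),\quad j=0,\dots,N-1.$$

By (6), a diagonal grows at unit rate and can only jump upward. Each pair of a rank and a time belongs to at most one diagonal, and to exactly one if the time is at least $T_{N-1}$.

*Proof of Theorem 4.* Diagonal $k$ spends at most $\min\{2r,T_{k+N}-T_k\}$ time in $[-r,r]$. For Poisson ticks, an expected number $1+T$ of diagonals start in $[0,T]$, and the length of each is independent of its starting time. The sum of integrals in (4) is therefore at most

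$$N(N-1)+(1+T)\,\mathbb E\min\{2r,T_N\}.$$

Since $\mathbb E\min\{2r,T_N\}=N\Pr(A\le2r)$, this gives (4). The AoI under round robin tends in law to $A$ in heavy traffic, which gives equality. Finally, integrate the complementary probabilities against $ir^{i-1}dr$. Fatou's lemma gives the lower bound $\mathbb E[(A/2)^i]$, and $\mathbb E[A^i]=\mathbb E[T_N^{i+1}]/((i+1)N)$. ∎

For $i=2$ this gives only $(N+1)(N+2)/12$, which is less than $R_N$ by $(N+1)/4$. The argument so far would apply even to a policy that knows the future ticks. The next two lemmas use causality to recover the missing term.

Take $D_c=\Delta_c$, and put $\kappa=\mathbb E[S^2]/2$ and $\omega=\mathbb E[S^3]/3-\kappa^2$. For every real $a$,

$$\mathbb E\int_0^S(a+t)^2dt=(a+\kappa)^2+\omega.\tag{7}$$

**Lemma 1.** Every policy satisfies

$$NV\ge\liminf_{K\to\infty}\frac1K\,\mathbb E\int_0^{T_K}\sum_c(\Delta_c(t)-\Delta_c)^2dt\ \ge\ \inf_k\ \mathbb E\int_{T_k}^{T_{k+N}}\eta_k(t)^2dt.$$

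*Proof.* Fix $\epsilon>0$ and let $T=(1+\epsilon)K$. We have $0\le\Delta_c(t)\le\Delta_c(0)+t$, where $\Delta_c(0)$ is square integrable and independent of the ticks. Thus the event $\{T_K>T\}$ contributes at most a constant times $\mathbb E[(1+T_K^3)\mathbf 1\{T_K>T\}]$ to the first expectation. This tends to zero by the Cauchy–Schwarz and Chernoff inequalities.

On the complementary event, the integral is at most the integral over $[0,T]$, whose expectation is $(NV+o(1))T$. Letting $\epsilon\to0$ proves the first inequality. The second holds because the diagonals $0,\dots,K-N$ are disjoint and end by time $T_K$. ∎

**Lemma 2.** Let $\xi=S-1/2$. Suppose that $\psi:\mathbb R\to[-\gamma,\infty)$ is nondecreasing and that $G(w)=w^2-\psi(w)$ satisfies

$$G(w)\ge0,\qquad\mathbb E\,G(w+\xi)\le G(w)\qquad\text{for all }w.\tag{8}$$

Then every policy has $V\ge R-\gamma$.

*Proof.* Fix $k$ and let $z_n=\eta_k(T_{k+N-n})+\kappa$ for $n=1,\dots,N$. The index $n$ counts the gaps remaining on the diagonal. By (6) and (7),

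$$\mathbb E\int_{T_k}^{T_{k+N}}\eta_k^2\,dt=N\omega+\sum_{n=1}^N\mathbb E[z_n^2],\qquad z_{n-1}\ge z_n+S_{k+N-n}\quad(n\ge2).\tag{9}$$

The gap in the last inequality is independent of $z_n$. Define the nondecreasing functions

$$\Phi_n(z)=n\,\psi\Big(z+\frac{n-1}2\Big)+C_n,\qquad C_n=\sum_{j=1}^n(j-1)\Big(\frac j4+\nu\Big),$$

with $\Phi_0=0$. Let $w=z+(n-1)/2$. Since $\mathbb E\xi=1/2$ and $\mathbb E[\xi^2]=\nu+1/4$, expanding the squares gives

$$z^2+(n-1)\mathbb E[(w+\xi)^2]=nw^2+(n-1)\Big(\frac n4+\nu\Big).$$

Also $z+S+(n-2)/2=w+\xi$. Therefore, by (8),

$$z^2+\mathbb E\,\Phi_{n-1}(z+S)=nw^2-(n-1)\mathbb E\,G(w+\xi)+C_n\ge nw^2-nG(w)+C_n=\Phi_n(z).$$

By (9) and the monotonicity of $\Phi_{n-1}$, we get $\mathbb E[z_n^2]\ge\mathbb E\Phi_n(z_n)-\mathbb E\Phi_{n-1}(z_{n-1})$, where the last term is zero for $n=1$. Summing over $n$ gives

$$\sum_n\mathbb E[z_n^2]\ge\mathbb E\Phi_N(z_N)\ge C_N-N\gamma.$$

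Finally, $C_N=N(N^2-1)/12+N(N-1)\nu/2$, so $N\omega+C_N=NR$. Lemma 1 completes the proof. ∎

## IV. AoI Variance Analysis

### A. Lower Bounds for All Policies

For $b>0$, let $\tilde\psi(w)=w^2-2b^2e^{-1-w/b}$ and $\psi=\max\{\tilde\psi,-b^2\}$. The inequality $e^t\ge1+t$ gives

$$\tilde\psi'(w)=2w+2be^{-1-w/b}\ge0.$$

Since $\tilde\psi(-b)=-b^2$, the function $\psi$ is nondecreasing, equals $-b^2$ for $w\le-b$, and equals $\tilde\psi$ for $w\ge-b$. Moreover,

$$G(w)=\min\{2b^2e^{-1-w/b},\ w^2+b^2\}>0.$$

We claim that (8) holds if

$$\mathbb E[e^{-\xi/b}]\le1\tag{10}$$

and

$$\mathbb E\,\psi(w+\xi)+b^2\ge w+\nu+\tfrac14\qquad\text{for all }w<-b.\tag{11}$$

For $w\ge-b$, condition (10) gives $\mathbb EG(w+\xi)\le2b^2e^{-1-w/b}=G(w)$. For $w<-b$, the difference $G(w)-\mathbb EG(w+\xi)$ is exactly the left side of (11) minus its right side. This proves the claim, so (10) and (11) imply $V\ge R-b^2$.

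*Proof of Theorem 1.* Let $S$ be exponential and take $b=2/5$. Condition (10) reads $e^{5/4}\le7/2$, which holds since $e^{5/4}=3.490\ldots$. For $w<-2/5$,

$$\begin{aligned}
\mathbb E\,\psi(w+\xi)+b^2&=\int_{-2/5}^\infty\tilde\psi'(t)\Pr(w+\xi>t)\,dt\\
&=e^{w-1/10}\int_0^\infty\Big(2s-\frac45+\frac45e^{-5s/2}\Big)e^{-s}ds=\frac{10}7e^{w-1/10}.
\end{aligned}$$

Since $10/7>e^{7/20}=1.419\ldots$, this exceeds $e^{w+1/4}\ge w+5/4$. Hence (11) holds, and (2) follows.

For $N=2$ we use (9) directly. It gives

$$\mathbb E[z_2^2+z_1^2]\ge\min_z\big\{z^2+\mathbb E[((z+S)^+)^2]\big\}.$$

The expression in braces is at least $2$ for $z\ge0$ and equals $z^2+2e^z$ for $z\le0$. Its minimum is $\Omega^2+2\Omega$, at $z=-\Omega$. As $\omega=1$, Lemma 1 gives $2V\ge2+2\Omega+\Omega^2$. ∎

*Proof of Theorem 5.* Under round robin, $A$ is the sum of the elapsed part of the current gap, whose variance is $\omega$, and $J-1$ independent full gaps. Its variance is $R$, so $V=R+H$.

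For the lower bound take $b=\mathbb E[S^2]=1+\nu$. Then

$$\mathbb E[e^{-S/b}]\le1-\frac1b+\frac{\mathbb E[S^2]}{2b^2}=1-\frac1{2b}\le e^{-1/(2b)},$$

which is (10). In (11) the left side is nonnegative and the right side is negative.

If $S\ge1/2$, take instead $\psi(w)=(w^+)^2$. Then $G$ is nonnegative and nonincreasing, and $\xi\ge0$. Thus Lemma 2 applies with $\gamma=0$. ∎

**Remark 1.** Consider a slotted channel with feedback, in which each slot succeeds independently with the same probability $p\ge1/2$ for all sources. Every gap is at least half the mean gap. If packets can be generated at will, Theorem 5 shows that round robin, moving on after each success and sending a fresh packet in each slot, minimizes $V$ exactly.

### B. Policies That Improve on Round Robin

We now prove Theorem 2. The terms $H/2$ come from an elementary property of a single source, so we treat them first.

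*1) The terms $H/2$.* The number $|\Delta_c(T_k)+1-\Delta_c|$ is the distance from the point $T_k+1-\Delta_c$ to some generation time of source $c$. That point is independent of the source. Its distance to the nearest generation time is therefore exponential with rate $2\lambda_c$, and has second moment $1/(2\lambda_c^2)$. Equation (7) and the first inequality of Lemma 1 give $V\ge1+H/2$.

For the upper bound, assign the ticks cyclically and select from the buffer, in the spirit of [11], the packet whose age $Y$ is closest to a constant $d>0$. Nothing is sent if the sink already has this packet or a fresher one. The selected time stamps are nondecreasing, because a fresher packet that is available and preferred to an older one stays preferred. After an initial transient, the AoI is thus $A+Y$ with independent terms, and

$$\Pr(|Y-d|>r)=e^{-\lambda_c(r+\min\{r,d\})}.$$

By dominated convergence, $\mathbb E[(Y-d)^2]\to1/(2\lambda_c^2)$ as $d\to\infty$. Hence $V^*\le R_N+H/2$.

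*2) A policy that exchanges turns.* Suppose first that packets of every age are available and that all ages start at zero. Assign the ticks $1,\dots,N$ to the sources in uniformly random order. Normally, the source served at tick $k$ delivers a packet of age $0$ and is next served at tick $k+N$. For $j\ge1$, make an exception on the event

$$E_j=\{S_{2j-1}>1/2,\ S_{2j}<1/5\}.$$

On $E_j$, the source served at tick $2j+1$ delivers a packet of age $1/2$ and is next served at tick $2j+N$. The source served at tick $2j$ is next served at tick $2j+N+1$.

This rule is causal, since the packet in service depends only on earlier gaps and the time since the last tick. The packet of age $1/2$ is fresher than the one at the sink, because its source has not been served after $T_{2j-1}$.

Measure the ages from $(N+1)/2$. A deviation that starts at $a$ and grows during $n$ gaps has expected squared integral

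$$\mathbb E\int_0^{T_n}(a+t)^2dt=n\Big(a+\frac{n+1}2\Big)^2+nR_n.$$

Condition on $\mathcal F_{2j+1}$ and write $s=S_{2j}$. Consider the expected cost of the two sources from $T_{2j+1}$ until their next turns. Apart from the common term $NR_N+(N-1)R_{N-1}$, this cost is $(N-1)(s-1/2)^2$ under the normal rule and $Ns^2$ under the exception. No other segment changes its starting age or its length.

As $N\le2(N-1)$, the expected saving per pair of ticks is at least

$$(N-1)e^{-1/2}\int_0^{1/5}\Big(\frac14-s-s^2\Big)e^{-s}ds\ \ge\ (N-1)\,e^{-7/10}\,\frac{41}{1500}.$$

Dividing by $2N$, the saving per source and unit time is at least $41e^{-7/10}/6000>1/300$.

The random initial order gives all sources the same law. The long-run moments exist because the multiset of ages depends only on a bounded number of recent gaps and on the parity of the tick count. The variance is at most the mean squared deviation from $(N+1)/2$, so each source has variance at most $R_N-1/300$.

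With Poisson sources, replace each prescribed packet by the last packet generated no later than it. The schedule does not depend on the generation times. Each AoI therefore increases by an independent exponential variable of rate $\lambda_c$, and $V\le R_N-1/300+H$. ∎

### C. Variance Under the Self-Preemptive Policy

We now prove Theorem 3. Let

$$u_c=\frac1{1+\lambda_c},\quad p_c=1-u_c,\quad x=p_1p_2,\quad y=u_1u_2,\quad q=1-x,\quad g=\frac1{1+\lambda_1+\lambda_2}.$$

The Appendix shows that

$$\sigma_c^2=\frac1{\lambda_c^2}+F_c+B_c+2\varepsilon_c(2+2u_c+g-m_c)-\varepsilon_c^2,\tag{12}$$

where, with $\alpha_c=u_c-y$,

$$F_c=u_c^2+\alpha_cu_c^2(2-\alpha_c),\qquad B_c=\frac{2p_c+6x}{1+x}-\Big(\frac{p_c+2x}{1+x}\Big)^2,$$

$$m_c=u_c(1+\alpha_c)+\frac1{\lambda_c}+\frac{p_c+2x}{1+x},\qquad\varepsilon_c=\frac{p_c\,g\,xy}{1+x}.$$

We bound the three parts in turn.

First, $1/\lambda_c\ge u_c+u_c^2$ gives $m_c\ge1+u_c+u_c^2$. Since $g\le u_c$, we get $2+2u_c+g-m_c\le1+2u_c-u_c^2\le2$ and $\varepsilon_c\le xy/4$. The last two terms of (12) thus sum to at most $xy$.

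Second, $p_1+p_2=1+x-y$ and $(1+x)^{-2}\ge1-2x$ give

$$B_1+B_2=1+\frac{10x+4xy-y^2}{(1+x)^2}\le\frac72-\frac{5q^2}{2(1+x)^2}+4xy-y^2+2xy^2.$$

Because $q(1+x)^2\le32/27<5/4$, it follows that

$$B_1+B_2<\tfrac72-2q^3+4xy-y^2+2xy^2.\tag{13}$$

Third, $u_c\le q$ and $t^2(2-t)$ increases on $[0,1]$, so $u_c^2(2-\alpha_c)\le q^2(2-q+y)$. Also $\alpha_1+\alpha_2=q-y$ and $u_1^2+u_2^2=q^2+y^2-2xy$. Hence

$$\begin{aligned}
F_1+F_2&\le q^2+y^2-2xy+q^3(2-q)-q^2y(2x+y)\\
&\le q^2+2q^3-q^4+y^2-2xy-2xy^2,
\end{aligned}\tag{14}$$

where the last step uses $y\le q^2$.

Adding the three parts, and using $xy=(p_1u_1)(p_2u_2)\le1/16$, we obtain

$$\sigma_1^2+\sigma_2^2-2H<\tfrac72+q^2(1-q^2)+4xy\le4.$$

Thus $V_{\rm SP}<2+H\le2V^*$ by (3).

As $\lambda_1=\lambda_2\to0$, (12) gives $V_{\rm SP}=H+O(1)$, while (3) gives $V^*=H/2+O(1)$. The ratio tends to $2$. As $\lambda_1,\lambda_2\to\infty$, (12) gives $V_{\rm SP}\to7/4$. By Theorem 1, the upper limit of the ratio is at most $1.75/1.7279<1.013$. ∎

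## V. Average AoI Under a Variance Constraint

Consider the problem proposed in [4] in the following form: minimize $\frac1N\sum_c\Delta_c$ subject to $\sigma_c^2\le\bar V$ for every source. Let $\lambda_{\min}=\min_c\lambda_c$.

**Corollary 1.** If $\bar V<(R_N-4/25)/\mu^2$, the problem is infeasible. If $\bar V\ge R_N/\mu^2+1/\lambda_{\min}^2$, round robin is feasible and is within $1/\lambda_{\min}$ of the optimum.

*Proof.* The first claim follows from Theorem 1. Inequality (4) with $D_c=r$ and Fatou's lemma give $\frac1N\sum_c\Delta_c\ge\mathbb EA=(N+1)/(2\mu)$ for every policy. The second claim now follows from (1). ∎

In the heavy-traffic limit, any tradeoff between mean and variance is thus confined to an interval of $\bar V$ of length $0.16/\mu^2$, although the variance itself grows as $N^2$.

Table I evaluates the bounds for two equal sources. The row $\lambda_c=2.5$ is the symmetric point of the numerical example in [4]. At that point, no policy can lower the standard deviations of both sources by $6\%$.

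**Table I.** Variance per source for $N=2$, $\mu=1$ and $\lambda_1=\lambda_2$.

| $\lambda_c$ | Lower bound on $V^*$ | Upper bound on $V^*$ | $V_{\rm SP}$ |
|---|---|---|---|
| $0.1$ | 51 | 51.75 | 101.17 |
| $1$ | 1.727 | 2.25 | 2.734 |
| $2.5$ | 1.727 | 1.83 | 1.931 |
| $\to\infty$ | 1.727 | 1.747 | 1.75 |

## VI. Conclusion

When $N$ sources share an exponential server, no causal policy brings the average AoI variance more than $0.16/\mu^2$ below its heavy-traffic value under round robin. A gain bounded away from zero is nevertheless possible in heavy traffic for every $N\ge2$. For two sources, the worst-case ratio between the self-preemptive policy and the optimum is exactly two.

We have not determined the best constant between $1/300$ and $4/25$. The exact optimum at intermediate loads and the worst-case ratio of self-preemption for more than two sources also remain open.

## Appendix: Derivation of (12)

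Consider source 1. The time between two of its deliveries is $L=X+W$, where $W=IS'+S$. Here $X$ is the exponential wait for a source 1 packet, and $I$ indicates that this packet finds source 2 in service. The variables $S'$ and $S$ are independent unit exponentials. By memorylessness, replacements do not affect these durations.

Let $I_0$ indicate that source 2 is present at the start of the cycle. This happens exactly when source 2 generated a packet during the period $S$ of the previous cycle, so $\Pr(I_0=1)=p_2$. During $X$, the presence of source 2 is a two-state Markov chain, and

$$\Pr(I=1\mid I_0,X)=p_2+(I_0-p_2)e^{-(1+\lambda_2)X}.$$

In particular, $I$ has mean $p_2$ and is independent of $X$, and $\Pr(W>t)=(1+p_2t)e^{-t}$. For $s$ near zero,

$$\mathbb E[e^{sL}\mid I_0]=\mathbb E[e^{sL}]+(I_0-p_2)\frac{\lambda_1gs}{(1-s)^2(1-gs)},\qquad\mathbb EL=\frac{1+x}{p_1}.\tag{15}$$

The AoI $Z$ at the start of the cycle is the minimum of the previous value $W^-$ of $W$ and an independent exponential variable of rate $\lambda_1$. Thus $\Pr(Z>t)=(1+p_2t)e^{-t/u_1}$, which gives $\mathbb EZ=u_1(1+\alpha_1)$ and $\operatorname{Var}Z=F_1$.

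If the previous value of $I$ is $0$, the conditional expectation of $(I_0-p_2)\mathbf 1\{W^->t\}$ is

$$\int_t^\infty(u_2-e^{-\lambda_2r})e^{-r}dr=u_2e^{-t}(1-e^{-\lambda_2t}).$$

If that value is $1$, convolution with the density of $S'$ gives $u_2e^{-t}\big(t-(1-e^{-\lambda_2t})/\lambda_2\big)$. The average of the two expressions, with weights $u_2$ and $p_2$, is $p_2u_2te^{-t}$. Consequently,

$$\mathbb E[(I_0-p_2)e^{sZ}]=\frac{p_2u_2u_1^2\,s}{(1-u_1s)^2}.\tag{16}$$

Given $I_0$, the variables $Z$ and $L$ are independent. The Markov renewal reward theorem, with (15) and (16), gives the MGF

$$M_{\Delta_1}(s)=\frac{\mathbb E[e^{sZ}(e^{sL}-1)]}{s\,\mathbb EL}=M_0(s)+\frac{\varepsilon_1s}{(1-s)^2(1-u_1s)^2(1-gs)},$$

where

$$M_0(s)=\mathbb E[e^{sZ}]\cdot\frac{\lambda_1}{\lambda_1-s}\cdot\frac1{1+x}\Big(u_1+\frac{p_1}{1-s}+\frac x{(1-s)^2}\Big).$$

The three factors of $M_0$ are MGFs with variances $F_1$, $1/\lambda_1^2$ and $B_1$, and their means sum to $m_1$. The remaining term adds $\varepsilon_1$ to the first moment and $2\varepsilon_1(2+2u_1+g)$ to the second. This proves (12), and source 2 is symmetric.

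**Remark 2.** This MGF is the subject of [4, Theorem 1]. We rederived it to obtain a form suited to estimation, and because the arXiv version contains a misprint. At $\lambda_1=\lambda_2=\mu=1$, the printed expression equals $1/3$ at $s=0$. With its denominator factor $(1+\rho-\bar s)$ taken to the first power, it gives mean $73/30$ and variance $2.734\ldots$, in agreement with the formulas above.
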